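# Learning from Labeled and Unlabeled Data in High Dimension using Polynomial Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data ought to help when the classes occupy well-connected regions with gaps between them, since one label then determines a whole region. Blum and Chawla proved this for graph mincuts, using a number of unlabeled examples exponential in the dimension $D$. We show that polynomially many examples, and polynomial time, suffice in two broad cases, for every fixed gap width $\delta>0$. If $k$ well-connected regions of arbitrary shape fill a constant fraction of a box or of a Gaussian, then $O(k/\epsilon)$ labels and $D^{\tilde O(1/\delta^2)}$ unlabeled examples give error $\epsilon$. This exponent is optimal up to logarithmic factors, even against learners that see every label. If the regions are convex, no condition on their volume is needed. The algorithm searches for a cheap cut among low-degree polynomials, and does not need any two examples to be close together.

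## 1. Introduction

In most applications, examples are cheap and labels are not. The usual reason to hope that the cheap examples will help is geometric. If the data lies in a few connected regions, and the label is constant on each, then unlabeled examples can reveal the regions and a handful of labels can name them.

Blum and Chawla (2001) turned this hope into a theorem. In their generative model, examples come from $k$ regions of $\mathbb R^D$ that are at distance at least $\delta$ from one another and are not shaped like dumbbells. They join examples at distance less than $\delta$, take a minimum cut, and need only $O((k/\epsilon)\log k)$ labels. The cost is in unlabeled data. If the regions have total volume 1 and $\delta\le1$, two random examples are adjacent with probability $D^{-\Omega(D)}$. A sample of polynomial size therefore gives a graph with no edges.

Later analyses of this assumption rely on density estimation, and are also exponential in the dimension (Rigollet, 2007; Singh et al., 2008). Polynomial bounds are known when a given network class contains a good solution and can be optimized globally (Wei et al., 2021; HaoChen et al., 2021), or when the relevant eigenfunctions lie in a given kernel space (Cabannes et al., 2021). These results leave open whether the geometry of the regions itself makes learning tractable.

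For convex regions one can turn to the literature on mixtures. Those algorithms need the means to be many standard deviations apart (Kannan et al., 2005; Kothari et al., 2018), or need some other large difference in parameters (Bakshi et al., 2024). A thin gap provides neither. Cao and Vempala (2023) do handle a thin gap, in fully polynomial time, for an affine image of a product distribution with a band removed from one coordinate.

This paper removes the exponential dependence on $D$. Here is a typical problem that we solve.

> Two unknown subsets of the cube $[0,1]^D$ each have volume at least $1/10$. Neither has a bottleneck, and the distance between them is $1/100$. Given random points from their union and a constant number of labels, classify 99% of the points in time polynomial in $D$.

Typical examples here are at distance about $\sqrt D$ from each other, whichever region they come from, and the boundaries are not assumed to have any particular form. We prove three results.

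1. Regions of arbitrary shape that fill a constant fraction of a box or a Gaussian can be learned from $O(k/\epsilon)$ labels, with $D^{\tilde O(1/\delta^2)}$ unlabeled examples and time (Theorem 3.1).
2. Any fixed number of convex regions, of any volume, can be learned in polynomial time for each fixed $\delta$. They can be learned in quasi-polynomial time when $\delta$ is inverse polylogarithmic in $D$ (Theorem 4.1).
3. In the first setting, $D^{\Omega(1/\delta^2)}$ examples are necessary even if all are labeled (Theorem 5.1).

To our knowledge, no polynomial-time algorithm was known in either setting. The first and third results together say that unlabeled examples can replace all but $O(k/\epsilon)$ of the labels, at the price of logarithmic factors in the exponent.

Section 2 gives the algorithm and reduces its analysis to a question about polynomials. Sections 3 and 4 answer that question for arbitrary and for convex regions. Section 5 proves the lower bound, and Section 6 concludes.

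## 2. The Polynomial Cut Learning Algorithm

Examples are drawn from $\mu=\sum_{i=1}^k w_i\mu_i$, where $\mu_i$ is concentrated on a closed region $R_i\subseteq\mathbb R^D$. The label depends only on the region, and distinct regions are at distance at least $\delta\in(0,1]$. We exclude dumbbells by a Poincaré inequality: for some $\kappa\ge1$,
$$\operatorname{Var}_{\mu_i}(f)\le\kappa\,\mathbb E_{\mu_i}|\nabla f|^2\quad\text{for all } i \text{ and all smooth } f.$$
This is a quantitative substitute for the connectedness that Blum and Chawla require.

The *error* of a learner is its probability of misclassifying a fresh example, averaged over the training data. The learner knows bounds on the numerical parameters of the model, and $\epsilon\le 1/2$. We count arithmetic operations, and treat eigenvalue problems and semidefinite programs as polynomial-time primitives. We write $\|p\|$ for the Euclidean norm of the coefficients of a polynomial $p$, and $c,C$ for absolute constants.

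The algorithm receives a labeled sample $L$, an unlabeled sample $U$, a degree $t$, and numbers $\theta,\lambda>0$.

1. On polynomials of degree at most $t$, define two quadratic forms:
$$\operatorname{size}(p)=\frac1{|U|}\sum_{x\in U}p(x)^2,\qquad \operatorname{cost}(p)=\frac1{|U|}\sum_{x\in U}|\nabla p(x)|^2+\lambda\|p\|^2 .$$
2. Find a basis in which both forms are diagonal. Keep the basis elements with $\operatorname{cost}\le\theta\cdot\operatorname{size}$, and scale each to have size 1. Let $\Phi(x)$ be the vector of their values at $x$.
3. Give an example $x$ the label of the $y\in L$ that minimizes $|\Phi(x)-\Phi(y)|$.

The cost plays the role of a cut value, since it charges a function for changing where there is data. Unlike a cut in a neighborhood graph, it can be estimated from examples that are far apart. The procedure is the Rayleigh–Ritz form of Laplacian eigenmaps (Belkin & Niyogi, 2004), and Cabannes et al. (2021) use the same cost with kernels. What is new here is the proof that a small degree suffices.

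Call $\mu$ *$(t,\eta,B)$-separable* if $\mathbb E_\mu(1+|x|)^{4t}\le B$ and there are polynomials $p_1,\dots,p_k$ of degree at most $t$ with
$$\|p_i\|\le B,\qquad \mathbb E_\mu\big[(p_i-\mathbf 1_{R_i})^2+|\nabla p_i|^2\big]\le\eta .$$
From now on, set
$$m=\lceil 2k/\epsilon\rceil,\qquad \theta=\frac{\epsilon}{1600\,\kappa k(m+1)},\qquad \eta=\theta^2 .$$

**Lemma 2.1** *If $\mu$ is $(t,\eta,B)$-separable, then the algorithm with $\lambda=\eta/B^2$ has error at most $\epsilon$. It uses $m$ labeled examples, and $(B(D+1)^t/\theta)^{O(1)}$ unlabeled examples and time.*

**Proof:** There are $N\le(D+1)^t$ monomials. In the monomial basis, each entry of the two empirical averages in step 1 is a mean of terms bounded by $t^2(1+|x|)^{2t}$. Take $|U|\ge32N^2t^4B/(\epsilon\lambda^2)$. By Markov's inequality, with probability at least $1-\epsilon/4$ both matrices are within $\lambda/2$ of their expectations in Frobenius norm. In that case, for every $p$,
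$$|\operatorname{size}(p)-\mathbb E p^2|\le\tfrac12\operatorname{cost}(p),\qquad \mathbb E|\nabla p|^2\le\operatorname{cost}(p)\le\mathbb E|\nabla p|^2+2\lambda\|p\|^2. \tag{1}$$

We first show that $\Phi$ is nearly constant on each region. Let $\mathcal S$ be the span of the kept elements. If $p\in\mathcal S$ has mean zero on every region, then (1) and the Poincaré inequality give $\operatorname{size}(p)\le(\kappa+\frac12)\theta\operatorname{size}(p)$. Its size, and hence its cost, must be zero, so $p=0$. Thus $\dim\mathcal S\le k$. With $z_i=\mathbb E_{\mu_i}\Phi$, it follows that
$$\sum_i w_i\,\mathbb E_{\mu_i}|\Phi-z_i|^2\le\kappa k\theta .$$

Next we show that $\Phi$ separates the regions. By (1), $\operatorname{cost}(p_i)\le3\eta$. Write $p_i=q_i+r_i$, where $q_i\in\mathcal S$ and $r_i$ is in the span of the discarded elements. Both forms are additive over this decomposition. Hence $\operatorname{size}(r_i)\le\operatorname{cost}(r_i)/\theta\le3\theta$, so $\mathbb E r_i^2\le4.5\theta$ and
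$$\mathbb E(q_i-\mathbf 1_{R_i})^2\le11\theta .$$
Also $q_i=\langle u_i,\Phi\rangle$ for a vector $u_i$ with $|u_i|^2=\operatorname{size}(q_i)\le\operatorname{size}(p_i)\le4$.

Call $x\in R_i$ *good* if $|\Phi(x)-z_i|\le1/8$ and $|q_j(x)-\mathbf 1_{R_j}(x)|\le1/8$ for all $j$. A random example fails to be good with probability at most $64(\kappa+11)k\theta\le768\kappa k\theta$. Good points of the same region have images within $1/4$ of each other. Good points $x\in R_i$ and $y\notin R_i$ satisfy $q_i(x)-q_i(y)\ge3/4$, so their images are at least $3/8$ apart.

The prediction is therefore correct if the test point and all labeled points are good, and the test point's region contains a labeled point. The first condition fails with probability at most $\epsilon/2$. The second fails with probability $\sum_iw_i(1-w_i)^m\le k/(em)\le\epsilon/4$. ∎

We will use one standard fact repeatedly (Bakry et al., 2014). Call a distribution *strongly log-concave at scale $s$* if it is a log-concave measure multiplied by $e^{-|x|^2/2s}$. Its covariance is then at most $sI$ and its Poincaré constant is at most $s$. Moreover, every 1-Lipschitz $f$ satisfies $\mathbb E e^{a(f-\mathbb Ef)}\le e^{a^2s/2}$ for all real $a$.

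## 3. Guarantee #1: Regions of Arbitrary Shape

Why should a region of unknown shape be described by a polynomial of low degree? We show that this is automatic when the regions take up a noticeable part of a simple distribution.

A *container* is a log-concave distribution $\nu$ such that, for all $b\in\mathbb R^D$ and $a\ge0$, the distribution proportional to $e^{\langle b,x\rangle-a|x|^2}d\nu$ exists and has covariance at most $I$. Any Gaussian with covariance at most $I$ is a container, as is its restriction to any convex body. So is the uniform distribution on a box with sides at most 2, in any position and orientation, because its reweightings are product measures on the same box.

We assume $\mu\le M\nu$ for some container $\nu$, which the learner does not know. For uniform data in a box, this says that the regions fill at least a $1/M$ fraction of the box.

**Theorem 3.1** *Suppose $\mu\le M\nu$ for a container $\nu$. Then error $\epsilon$ can be achieved with $O(k/\epsilon)$ labeled examples, and $(Dt)^{O(t)}$ unlabeled examples and time, where*
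$$t=O\!\left(\frac1{\delta^2}\log^2\frac{M\kappa k}{\delta\epsilon}\right).$$

The proof has two parts. Inside a container, a little Gaussian noise rarely hides which region a point came from, although it moves the point a distance of order $\sqrt D$. And averaging over this noise makes any bounded function nearly a polynomial. We begin with the second part.

Let $X\sim\nu$ and $Y_u=X+\omega_u$, where $\omega$ is an independent standard Brownian motion.

**Lemma 3.2** *Let $0<s\le1/2$, let $H:\mathbb R^D\to[0,1]$ be measurable, and put $G(y)=\mathbb E[H(Y_{2s})\mid Y_s=y]$. There is a polynomial $q$ of degree at most $t$ with $\mathbb Eq(Y_s)^2\le1$ and*
$$\mathbb E\big(G(Y_s)-q(Y_s)\big)^2\le e^{-st/3}.$$

The monotonicity calculation in the proof is due to Klartag and Putterman (2023). The lemma is a variant of the Gaussian-rate approximation theorem for strongly log-concave measures (arXiv:2612.44755). We prove it in full because we need an exponentially small error and want to include boxes.

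**Proof:** Let $q$ be the orthogonal projection of $G$ onto the polynomials of degree at most $t$, under the law of $Y_s$. Let $F\ne0$ be orthogonal to these polynomials, and put $h_u(y)=\mathbb E[F(Y_s)\mid Y_u=y]$ for $u>s$. Since $\mathbb E[F(Y_s)G(Y_s)]=\mathbb E[h_{2s}(Y_{2s})H(Y_{2s})]$, by duality it suffices to prove
$$\mathbb Eh_{2s}(Y_{2s})^2\le e^{-st/3}\,\mathbb EF(Y_s)^2. \tag{2}$$
We may take $F$ bounded, because bounded functions are dense in any closed subspace of finite codimension.

Let $\rho_u=e^{-V_u}$ be the density of $Y_u$, and define
$$a(u)=\int h_u^2\rho_u,\qquad b(u)=\int|\nabla h_u|^2\rho_u,\qquad r(u)=b(u)/a(u).$$
Here $a>0$, since Gaussian convolution is injective. Given $Y_u$, the law of $Y_s$ is strongly log-concave at scale $u-s$, so its central moments are bounded uniformly in the value of $Y_u$. Hence the spatial derivatives of $h_u$ and of $\nabla V_u$ are bounded, locally uniformly in $u$. Together with the Gaussian tails of $\rho_u$, this justifies the calculus below.

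Both $\rho_u$ and $h_u\rho_u$ solve the heat equation. With $\mathcal D=\partial_u-\frac12\Delta+\langle\nabla V,\nabla\rangle$, this gives $\mathcal Dh=0$ and $\frac d{du}\int\psi\rho=\int(\mathcal D\psi)\rho$. Taking $\psi=h^2$ and $\psi=|\nabla h|^2$, we obtain
$$a'=-b,\qquad b'=-\int\big(|\nabla^2h|^2+2\langle\nabla^2V\,\nabla h,\nabla h\rangle\big)\rho .$$
Let $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. Bochner's identity and Cauchy–Schwarz give
$$\int\big(|\nabla^2h|^2+\langle\nabla^2V\,\nabla h,\nabla h\rangle\big)\rho=\int(\mathcal Lh)^2\rho\ \ge\ b^2/a .$$
Therefore $r'\le-a^{-1}\int\langle\nabla^2V\,\nabla h,\nabla h\rangle\rho$. Now
$$\nabla^2V_u(y)=\frac Iu-\frac{\operatorname{Cov}(X\mid Y_u=y)}{u^2},$$
and this covariance is at most $\min(u,1)I$, because $\nu$ is a container. So $r'\le-\max(0,u^{-1}-u^{-2})\,r$. In other words, both $r(u)$ and $ue^{1/u}r(u)$ are nonincreasing. For $u\ge1$ we get $r(u)\le e\,r(1)/u$, and thus
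$$a(u)\ge a(1)\,u^{-e\,r(1)}. \tag{3}$$

We now bound $a(u)$ from above for large $u$. Translate so that $Y=Y_s$ has mean zero, let $Y'$ be an independent copy, and put $T=u-s$. By Jensen's inequality, $\rho_u$ is at least $e^{-\mathbb E|Y|^2/2T}$ times the density of $N(0,TI)$. A Gaussian integral then gives
$$a(u)=\int\frac{(h_u\rho_u)^2}{\rho_u}\le e^{\mathbb E|Y|^2/2T}\;\mathbb E\big[F(Y)F(Y')e^{\langle Y,Y'\rangle/T}\big].$$
The Taylor terms of order at most $t$ vanish, by the choice of $F$. Since $Y$ has Gaussian tails, $a(u)=O(u^{-t-1})$. The implied constant depends on $D$, but only the exponent matters. Comparing with (3) gives $r(1)\ge t/3$. By monotonicity $r\ge t/3$ on $(s,2s]$, and integrating $(\log a)'=-r$ proves (2). ∎

**Proof of Theorem 3.1:** Fix $i$, and let $f(x)=\max(0,1-\operatorname{dist}(x,R_i)/\delta)$. This function is $(1/\delta)$-Lipschitz and equals $\mathbf 1_{R_i}$ on $R=\bigcup_jR_j$. Let $H(y)=1$ if $\mathbb E[f(X)\mid Y_{2s}=y]\ge1/2$, and $H(y)=0$ otherwise.

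If $X\in R$ and $H(Y_{2s})\ne f(X)$, then $f(X)$ differs from its conditional mean by at least $1/2$. Given $Y_{2s}$, the law of $X$ is strongly log-concave at scale $2s$. So this event has probability at most $2e^{-\delta^2/16s}$. Take $G$ and $q$ from Lemma 3.2. Since $G(Y_s)=\mathbb E[H(Y_{2s})\mid X,Y_s]$, Jensen's inequality and the lemma give
$$\mathbb E\big[\mathbf 1_R(X)\,(q(Y_s)-f(X))^2\big]\le2e^{-st/3}+4e^{-\delta^2/16s}. \tag{4}$$

Let $g$ be a standard Gaussian vector, and define the polynomial $p_i(x)=\mathbb E\,q(x+\sqrt s\,g)$. Then $\sqrt s\,\nabla p_i(x)=\mathbb E[g\,q(x+\sqrt s\,g)]$. Bessel's inequality for the orthonormal family $1,g_1,\dots,g_D$ shows that, for every $x$,
$$(p_i(x)-f(x))^2+s|\nabla p_i(x)|^2\le\mathbb E\big(q(x+\sqrt s\,g)-f(x)\big)^2 .$$
Integrate this against $\mu\le M\mathbf 1_R\nu$ and apply (4), with $s=\delta^2/16\Lambda$ and $t=\lceil48\Lambda^2/\delta^2\rceil$. The result is
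$$\mathbb E_\mu\big[(p_i-\mathbf 1_{R_i})^2+|\nabla p_i|^2\big]\le96M\Lambda e^{-\Lambda}/\delta^2,$$
which is at most $\eta$ for $\Lambda=C\log(M/\delta\eta)$.

It remains to bound $B$. Let $\bar x$ be the mean of $\nu$. The container condition with $a=0$ gives $\mathbb E_\nu e^{\langle b,x-\bar x\rangle}\le e^{|b|^2/2}$. Averaging over $b=g/\sqrt2$, we get $\mathbb E_\mu e^{|x-\bar x|^2/4}\le M2^{D/2}$. Before running the algorithm, move the origin to a spare unlabeled example. With probability at least $1-\epsilon$ we then have $|\bar x|^2=O(D+t)$, and so $\mathbb E_\mu(1+|x|)^{4t}\le(Dt)^{O(t)}$.

By Markov's inequality under $\nu$, some point $x_*$ has $|x_*-\bar x|^2\le4D$ and $\mathbb E\,q(x_*+\sqrt s\,g)^2\le4$. If $c_\alpha$ are the orthonormal Hermite coefficients of $g\mapsto q(x_*+\sqrt s\,g)$, then
$$p_i(x_*+h)=\sum_{|\alpha|\le t}\frac{c_\alpha h^\alpha}{s^{|\alpha|/2}\sqrt{\alpha!}},\qquad|c_\alpha|\le2 .$$
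Expanding around the origin, and using $1/s\le t$, gives $\|p_i\|\le(Dt)^{O(t)}$. Lemma 2.1 now gives total error at most $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

### 3.1 Discussion

The noise and the container appear only in the analysis. The algorithm sees just the examples.

The proof of Lemma 2.1 also shows how to repair the neighborhood graph. If we join examples whose images under $\Phi$ are within $1/4$, then the good examples form disjoint cliques, one for each region. A polynomial sample thus produces the connected components that Euclidean distance produces only from an exponential one.

## 4. Guarantee #2: Convex Regions

Theorem 3.1 says nothing about regions of negligible volume, such as the parallel planes in the synthetic experiment of Blum and Chawla. For convex regions we can do without a container. We allow each $\mu_i$ to be any log-concave distribution, for instance the uniform distribution on a convex set of any dimension. We fix the scale by requiring $\operatorname{Cov}(\mu)\preceq I$.

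**Theorem 4.1** *Suppose each $\mu_i$ is log-concave, each $w_i\ge w$, and $\operatorname{Cov}(\mu)\preceq I$. Then error $\epsilon$ can be achieved with $O(k/\epsilon)$ labeled examples, and $(Dt)^{O(t)}$ unlabeled examples and time, for either of the following choices:*

*(a) a value of $t$ that depends only on $w$, $\delta$ and $\epsilon$;*

*(b) $t=\delta^{-2}\operatorname{poly}\big(1/w,\log(D/\delta\epsilon)\big)$.*

No bound on $\kappa$ needs to be assumed. By the Kannan–Lovász–Simonovits theorem (Bizeul et al., 2026), every log-concave distribution has Poincaré constant at most $C\|\operatorname{Cov}\|_{\rm op}$.

Both parts start the same way, and it suffices to obtain error $O(\epsilon)$. Move the origin to the mean of $O(D/\epsilon)$ spare examples. With probability at least $1-\epsilon$, we then have $\mathbb E_\mu xx^\top\preceq2I$. Hence $\mathbb E_{\mu_i}xx^\top\preceq(2/w)I$, and we may take $\kappa=C/w$.

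Take $R_i$ to be the support of $\mu_i$, which is convex. For $j\ne i$ there is an affine function $\ell_{ij}$, with unit gradient, that is at least $\delta/2$ on $R_i$ and at most $-\delta/2$ on $R_j$. It vanishes between the two means, so $|\ell_{ij}(0)|\le\sqrt{2/w}$. For a suitable univariate polynomial $\pi$, we will use
$$p_i(x)=\prod_{j\ne i}\pi(\ell_{ij}(x)).$$

**Proof of Theorem 4.1(a):** Log-concave distributions have exponential tails, so $\mathbb E_\mu e^{c\sqrt w|\ell_{ij}|}\le2$. Put $\alpha=c\sqrt w/2k$. Let $\chi$ be a smooth function that rises from 0 to 1 on $[-\delta/2,\delta/2]$, is constant on either side, and has $|\chi'|\le2/\delta$.

Bernstein's approximation theorem says that polynomials approximate every compactly supported continuous function in the norm $\sup_z e^{-\alpha|z|}|\cdot|$ (Lubinsky, 2007). Apply it to $\chi'$ and integrate. For any $\gamma\in(0,1)$, this gives a polynomial $\pi$ with
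$$|\pi(z)-\chi(z)|+|\pi'(z)-\chi'(z)|\le\gamma e^{\alpha|z|}\quad\text{for all }z .$$

On the regions, $\prod_{j\ne i}\chi(\ell_{ij})$ equals $\mathbf 1_{R_i}$ and has zero gradient. Replacing its factors one at a time shows that $|p_i-\mathbf 1_{R_i}|$ and $|\nabla p_i|$ are both at most
$$3k^22^k(\gamma/\delta)\exp\Big(\alpha\sum_{j\ne i}|\ell_{ij}|\Big).$$
By Hölder's inequality, the exponential has second moment at most 2. Since $k\le1/w$, a value of $\gamma$ depending only on $w,\delta,\epsilon$ gives the accuracy $\eta$ required for separability. The polynomial $\pi$ does not depend on $D$. For a large enough $t=t(w,\delta,\epsilon)$, the coefficients and moments are bounded by $B=(Dt)^{O(t)}$, and Lemma 2.1 applies. ∎

Exponential tails are a known obstacle to approximation by polynomials of low degree (Bun & Steinke, 2015). To prove (b), we cut the tails off. The cut must not create bottlenecks, so we arrange for the set of points we keep to be convex.

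**Lemma 4.2** *Let $0<\beta\le1/2$, let $\sigma^2=C(\log^2 (2D)+\log(1/\beta))/w$, and let $t\ge\sigma^2$ be even. Using $(Dt)^{O(t)}$ unlabeled examples and time, one can find, with probability at least $1-\beta$, a convex set $\Omega$ such that*
$$\mu(\Omega)\ge1-3\beta,\qquad\mathbb E_\mu\big[\mathbf 1_\Omega\langle v,x\rangle^t\big]\le(\sigma^2t)^{t/2}\ \text{ for all unit }v .$$
*The set lies in a ball of radius $(Dt)^{O(1)}$ about the origin, and membership can be tested in time $(Dt)^{O(t)}$.*

We use two published results.

* *(Klartag & Lehec, 2025.)* Let $X$ be isotropic and log-concave in dimension at most $D$, and let $A_u=\operatorname{Cov}(X\mid uX+\omega_u)$. If $K\ge C\log^2(2D)$, then with probability at least $1-e^{-K/C}$ we have $\|A_u\|_{\rm op}\le2$ for all $u\le1/K$.
* *(Diakonikolas et al., 2025.)* Suppose a centered distribution satisfies $(\mathbb E|\langle v,x\rangle|^j)^{1/j}\le S\sqrt j\,|v|$ for all $v$ and all $j\ge 1$. Then for each even $t$, the form $(CS\sqrt t)^t|v|^t-\mathbb E\langle v,x\rangle^t$ is a sum of squares in $v$.

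The first concerns the stochastic localization process of Eldan (2013). The trimming loop below is a filter in the style of Diakonikolas et al. (2016).

**Proof:** We first show that most of $\mu$ has light tails. In the first result, take $K=C(\log^2(2D)+\log(1/\beta))$. The stated event $\mathcal E$ then has probability at least $1-\beta$. The conditional mean of $X$ is a continuous martingale with quadratic variation $\int A_u^2\,du$, which on $\mathcal E$ is at most $(4/K)I$ at time $1/K$. At that time, the conditional law of $X$ is strongly log-concave at scale $K$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal E}e^{\langle v,X\rangle}\big]\le e^{(2/K+K/2)|v|^2}.$$

Each $\mu_i$ is an affine image of such an $X$, with linear part and shift of norm at most $\sqrt{2/w}$. So there is a measure $\mu^\circ\le\mu$, of mass at least $1-\beta$, that satisfies the moment bounds of the second result with $S=O(\sqrt{K/w})$. Apply that result to the normalized symmetrization of $\mu^\circ$. If the constant in $\sigma$ is large enough, then
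$$Q|v|^t-\int\langle v,x\rangle^td\mu^\circ\quad\text{is a sum of squares, where }Q=(\sigma^2t/16)^{t/2}.$$

Consider the linear functionals $\tilde{\mathbb E}$ on forms of degree $t$ in $v$ that are nonnegative on squares and have $\tilde{\mathbb E}|v|^t=1$. Let $\mathcal W$ be the set of functions $W(x)=\tilde{\mathbb E}\langle v,x\rangle^t$. It contains $\langle v,x\rangle^t$ for every unit $v$, and optimizing a linear functional over it is a semidefinite program of size $D^{O(t)}$. Every $W\in\mathcal W$ satisfies $0\le W\le|x|^t$ and $\int Wd\mu^\circ\le Q$. Every $W$ is also convex, because its second derivative in direction $h$ is $t(t-1)\tilde{\mathbb E}[\langle v,x\rangle^{t-2}\langle v,h\rangle^2]\ge0$.

Start with $\Omega$ equal to the ball of radius $r=C\sqrt{D/w}\,\log(1/\beta)$, which has mass at least $1-\beta$. Repeat the following, with fresh examples for each estimate.

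1. Find $W\in\mathcal W$ that maximizes $\mathbb E_\mu[\mathbf 1_\Omega W]$ to within $Q$.
2. Estimate $\mu(\Omega\cap\{W>\tau\})$ to within $Q/r^t$, simultaneously for all $\tau$.
3. If the estimate exceeds $3Q/\tau$ for some $\tau\in[Q,r^t]$, replace $\Omega$ by $\Omega\cap\{W\le\tau\}$. Otherwise stop.

Step 1 needs only the moments of degree $t$ on a bounded set, and step 2 needs one distribution function. Both succeed with probability $1-\beta/(r^t+1)$ using $(Dt)^{O(t)}$ examples.

Each update removes mass at least $2Q/\tau$. By Markov's inequality, at most $Q/\tau$ of it belongs to $\mu^\circ$. The updates therefore remove at most $2\beta$ in total, and there are at most $r^t$ of them. When the loop stops, $\mu(\Omega\cap\{W>\tau\})\le4Q/\tau$ for all $\tau\in[Q,r^t]$. Integrating over $\tau$ shows that the maximum in step 1 is at most $2Q+4Qt\log r\le4^tQ=(\sigma^2t)^{t/2}$. ∎

**Proof of Theorem 4.1(b):** Apply Lemma 4.2 with $\beta=\epsilon w/(6(m+1))$, and run the algorithm on $\mu'$, the distribution $\mu$ conditioned on $\Omega$. With probability at least $1-\epsilon$, the test point and all labeled points lie in $\Omega$. Each region keeps at least half its mass and stays log-concave, so $\kappa=C/w$ is still valid.

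Put $J=12\sigma\sqrt t$. The lemma and the bound on $\ell_{ij}(0)$ give $\mathbb E_{\mu'}(|\ell_{ij}|/J)^t\le4^{-t}$. Let $\gamma=\eta/t^2$. By the standard approximation of a step function (Diakonikolas et al., 2010), there is a polynomial $\pi$ of degree $d=O((J/\delta)\log(1/\gamma))$ with these properties:

* $|\pi|\le1$ on $[-J,J]$;
* $|\pi|\le\gamma$ on $[-J,-\delta/2]$;
* $|\pi-1|\le\gamma$ on $[\delta/2,J]$.

By Markov's inequality for polynomials, $|\pi'|\le d^2$ on the first interval and $|\pi'|\le d^2\gamma$ on the other two. For $|z|>J$, comparison with the Chebyshev polynomial gives $|\pi(z)|\le(2|z|/J)^d$ and $|\pi'(z)|\le d^2(2|z|/J)^d$.

Let $Z=\max_j|\ell_{ij}(x)|/J$. On the regions, both $|p_i-\mathbf 1_{R_i}|$ and $|\nabla p_i|$ are at most $kd^2\gamma$ if $Z\le1$, and at most $2kd^2(2Z)^{kd}$ if $Z>1$. Suppose $2kd\le t$. Then $\mathbb E_{\mu'}[(2Z)^{2kd}\mathbf 1_{Z>1}]\le k2^{-t}$, and therefore
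$$\mathbb E_{\mu'}\big[(p_i-\mathbf 1_{R_i})^2+|\nabla p_i|^2\big]\le8k^3d^4(\gamma^2+2^{-t})\le\eta^2+t^42^{-t}.$$

Take $t$ to be the least even integer above $C(k\sigma/\delta)^2\log^2(k\sigma/\delta\eta)$. Then $2kd\le t$ does hold, and the right side is at most $\eta$. The coefficients of $\pi$ are $2^{O(d)}$, because $|\pi|\le1$ on $[-1,1]$, and $\Omega$ has radius $(Dt)^{O(1)}$. So $\mu'$ is $(t,\eta,(Dt)^{O(t)})$-separable, and Lemma 2.1 applies. ∎

### 4.1 Discussion

The regions may have different shapes and dimensions, and the gap may be an arbitrarily small fraction of their width. For fixed $w$ and $\epsilon$, part (b) gives subexponential time for gaps as thin as $D^{-0.49}$. Since the learner may first whiten the data, $\delta$ can be measured in the Mahalanobis distance of $\mu$. Thus stretching the data into long, thin regions by a linear map does no harm.

## 5. Lower Bound Analysis

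We now show that the exponent in Theorem 3.1 has the right order in $\delta$. The construction uses smoothed random polynomials, as in the entropy bounds of Bizeul and Klartag (2025) for Lipschitz functions.

**Theorem 5.1** *There is a constant $c>0$ such that the following holds whenever $\delta\le c$ and $D\ge\delta^{-4}$. Any learner given at most $D^{c/\delta^2}$ examples, all labeled, has error at least $1/100$ on some instance with $k=2$, $\kappa=90$, $M=1.02$, and the standard Gaussian as container.*

**Proof:** Let $t=\lfloor1/(625\delta^2)\rfloor-1$, $d=\lfloor(D-1)/t\rfloor$ and $N=d^t$. Then $d\ge\sqrt D\ge625t$. If $c$ is small enough, the number of examples satisfies $n\le N/200$.

*The instances.* Write a point as $(z,x)\in\mathbb R\times\mathbb R^{D-1}$, and let $x_1,\dots,x_t$ be disjoint blocks of $d$ coordinates of $x$. Draw a standard Gaussian $\xi\in\mathbb R^N$. With $\alpha=e^{-1/2t}$, define
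$$P(x)=\frac{\langle\xi,x_1\otimes\dots\otimes x_t\rangle}{\sqrt N},\qquad F(x)=\mathbb E_g\operatorname{sgn}P\big(\alpha x+\sqrt{1-\alpha^2}\,g\big).$$
Then $|F|\le1$, and $F$ has Lipschitz constant at most $\alpha/\sqrt{1-\alpha^2}\le\sqrt t$. The regions are
$$R_\pm=\{(z,x):\pm(z-F(x))\ge1/50\},$$
with labels $\pm1$, and $\mu$ is the standard Gaussian conditioned on their union. Their distance is at least $1/(25\sqrt{1+t})\ge\delta$. The gap has Gaussian mass below $0.016$, so $M=1.02$ is valid.

*The regions are not dumbbells.* By symmetry, consider $R_+$. It contains the halfspace $z\ge2$, whose Gaussian mass exceeds $1/44$. Given $f$, let $\bar f(x)$ be the Gaussian mean of $f(\cdot,x)$ over $z\ge2$. For fixed $x$, the region is a half-line, on which the Gaussian has Poincaré constant at most 1. The squared difference between $\bar f(x)$ and the mean over this half-line is at most 44 times the variance over it. With all integrals Gaussian, we get
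$$\int_{R_+}(f-\bar f)^2\le45\int_{R_+}(\partial_zf)^2,\qquad\operatorname{Var}(\bar f)\le\int|\nabla\bar f|^2\le44\int_{R_+}|\nabla_xf|^2 .$$
Together these give the Poincaré inequality with $\kappa=90$.

*An accurate learner must correlate with $P$.* Averaging over $\xi$ and a Gaussian $x$, we have $\mathbb EP^2=1$. The smoothing that defines $F$ is self-adjoint and multiplies $P$ by $\alpha^t$. Hence
$$\mathbb E[FP]=\alpha^t\,\mathbb E|P|=e^{-1/2}\sqrt{2/\pi}\,\big(\mathbb E|x_1|/\sqrt d\big)^t\ge0.48,$$
where we used $\mathbb E|x_1|/\sqrt d\ge(1+2/d)^{-1/2}$, a consequence of Hölder's inequality.

Let $h$ be the learner's $\pm1$-valued hypothesis, and let $\epsilon$ be its error averaged over $\xi$. Put $\hat F(x)=-\frac12\int_{-1}^1h(z,x)\,dz$. Then $|\hat F-F|\le1/25+\ell$, where $\ell(x)\le2$ is the length of the set of $z\in[-1,1]$ for which $(z,x)$ lies in a region and is misclassified. The Gaussian density exceeds $0.24$ on $[-1,1]$, so $\mathbb E\ell^2\le9\epsilon$. By Cauchy–Schwarz,
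$$\mathbb E[\hat FP]\ge0.44-3\sqrt\epsilon. \tag{5}$$

*A small sample does not permit this.* For a fixed $\hat F$, Bessel's inequality shows that $S=\mathbb E_x[\hat FP]$ is a linear function of $\xi$ with variance at most $1/N$. Given $\xi$, a labeled example has density at most $2M\le e$ with respect to a Gaussian point carrying a random label. The joint law of $\xi$ and the sample is therefore at most $e^n$ times a law under which they are independent. It follows that $\mathbb Ee^{aS}\le e^{n+a^2/2N}$ for every $a>0$. Jensen's inequality with $a=\sqrt{2nN}$ gives $\mathbb ES\le\sqrt{2n/N}\le0.1$. With (5), this forces $\epsilon>1/100$. ∎

The same construction shows that nonconvex regions need some condition such as a container. Let $x$ be uniform on a star of $e^{cD}$ unit segments that meet at the origin at angles of at least $60^\circ$. This distribution has Poincaré constant at most 1. Let $F(x)=\pm|x|$, with an independent random sign on each segment, so that $F$ is 2-Lipschitz. The two regions again have $\kappa=90$, and their distance is an absolute constant. But the sample says nothing about the sign on a segment that it misses, so $e^{\Omega(D)}$ examples are needed.

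## 6. Conclusions

The assumption behind graph mincuts can be exploited in high dimension, even when the neighborhood graph is empty. For well-connected regions that fill a constant fraction of a container, $D^{\tilde\Theta(1/\delta^2)}$ examples are necessary and sufficient, and only $O(k/\epsilon)$ of them need labels. For a fixed number of convex regions of non-negligible probability, any fixed gap gives a polynomial-time algorithm. In both cases the gap guarantees a cheap cut of low degree, and the absence of bottlenecks guarantees that every cheap cut respects the regions.

Several questions remain. The exponents in Theorems 3.1 and 5.1 differ by a factor of $\log^2(1/\delta)$ when the other parameters are fixed. We do not know whether an arbitrary convex body can serve as a container, or whether time $D^{\operatorname{poly}(1/\delta)}$ is possible for all convex regions. Finally, the degrees in our guarantees are large and we report no experiments, so it remains to be seen what degree real data requires.
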